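# A Tapered Posterior Averaging Information Criterion for Weakly Dependent Data and Non-identifiable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior averaging information criterion of Zhou (2011) corrects the optimism of the posterior mean log-likelihood. It assumes independent observations, a unique optimal parameter and a non-singular Hessian. We construct a correction that needs none of the three. The data are stationary, with sufficiently many moments and sufficiently fast polynomial decay of dependence. The log-likelihood is Lipschitz on a compact parameter set, and the prior has polynomial mass near the optimal parameters.

For any $\epsilon>0$, a suitably tuned criterion has bias $O(n^{-1+\epsilon})$ and mean absolute error $O(n^{-1/2+\epsilon})$. For analytic models the bias can be made $o(n^{-1})$, even when several different densities are optimal. If in addition the optimal density is unique, the bias can be made smaller than any prescribed power of $n$. In regular models, $n$ times the correction converges in mean to Takeuchi's trace with a long-run score covariance. We also give an analytic example in which the trace correction, the posterior variance correction and block cross-validation all fail to reach bias $o(n^{-1})$.

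## 1 Introduction

A Bayesian model looks better than it is when it is scored on the data used to fit it. One extra parameter typically changes predictive performance by an amount of order $n^{-1}$, so an information criterion should remove this optimism up to $o(n^{-1})$. Zhou (2011, Theorem 3.1) gives such a correction for the posterior averaged Kullback-Leibler (K-L) discrepancy, for regular models and independent data. The methods that relax these assumptions fall into two groups:

1. methods for singular models with independent observations, including the widely applicable information criterion (WAIC; Watanabe, 2010a,b) and the posterior covariance information criterion (Iba and Yano, 2022);

2. methods for dependent observations, including block cross-validation (Burman et al., 1994; Racine, 2000), a Takeuchi-type deviance information criterion (Li et al., 2020) and covariance-corrected WAIC (Kadhem, 2025).

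Mixtures and networks fitted to time series need both relaxations at once. We know of no earlier criterion that is proved to have bias $o(n^{-1})$ for general analytic models with dependent data.

### The aim of this study

We construct such a criterion, under moment and weak dependence conditions. It deletes several blocks of observations with gradually changing weights, and combines the resulting fits by inclusion-exclusion. The optimal parameters may form a singular set, lie on the boundary, or represent different densities. Long-run variances of log-likelihood ratios may vanish.

### The plan of the article

Section 2.1 reviews the closest criteria. Section 2.2 states the results, Section 2.3 proves them, and Section 2.4 compares the criteria in an example. Section 3 discusses the limitations.

### Notation

Let $y_1,\dots,y_n$ come from a strictly stationary sequence with marginal law $F$. The candidate model is $\{g(y|\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact, and $\pi$ is a prior probability measure. The model need not contain the truth. An observation may include lagged values, with $g$ a conditional density. Put

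$$\ell(y,\theta)=\log g(y|\theta),\quad \ell_i=\ell(y_i,\cdot),\quad \mu=E\ell_1,\quad K=\max\mu-\mu,\quad \Theta_0=\{K=0\}.$$

For a function $f$ on $\Theta$, let $\|f\|=\|f\|_\infty+\mathrm{Lip}(f)$ and $\delta f(\theta,\theta')=f(\theta)-f(\theta')$. For a bounded function $S$, let $P_S(d\theta)\propto e^{S(\theta)}\pi(d\theta)$. Means, covariances and joint cumulants under $P_S$ are written $\langle\cdot\rangle_S$, $\mathrm{Cov}_S$ and $\mathrm{cum}_S$.

The posterior is $P_S$ with $S=\sum_{i=1}^n\ell_i$. For an independent $\tilde y\sim F$, the target and its in-sample estimator are

$$\eta=E_{\tilde y}E_{\theta|y}\log g(\tilde y|\theta)=\langle\mu\rangle_S,\qquad \hat\eta=\frac1n\sum_{i=1}^n\langle\ell_i\rangle_S .$$

We call the model *analytic* if $\Theta$ is semianalytic and $\mu$ is real analytic on a neighbourhood of $\Theta$.

## 2 Tapered Posterior Averaging Information Criterion

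### 2.1 K-L based criteria under singularity or dependence

**PAIC**

Building on Takeuchi (1976) and Ando (2007), Zhou (2011) estimates $E(\hat\eta-\eta)$ by an empirical version of $n^{-1}\mathrm{tr}(J^{-1}I)$. Here $J$ is the negative expected Hessian and $I$ is the score covariance. Besides independence, that theorem assumes twice differentiability (C1), a unique mode (C2) and non-singular $J$ (C3). Li et al. (2020) give a related criterion for misspecified models that allows dependence, again under regularity conditions.

**WAIC**

For independent data, Watanabe (2010a,b) justifies the correction $n^{-1}\sum_i\mathrm{Var}_S(\ell_i)$ in singular analytic models. The conditions of that theory make the optimal density unique. Kariya (2027) computes the next term of its difference from cross-validation in particular singular models. Nagayasu and Watanabe (2020) show that terms of order $n^{-1/2}$ enter the predictive loss when the optimal density is not unique. Kadhem (2025) adds posterior cross-covariances for sequential data, with guarantees stated in probability.

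**Cross-validation**

Block cross-validation removes a window around each test point. Cooper et al. (2023) study it for Bayesian autoregressions, and Nakul et al. (2026) use window deletion to estimate functionals of the next observation. For regular models and independent data, Yanagihara and Fujisawa (2012) combine several deletion sizes to cancel bias to high order.

Two difficulties arise when dependence and non-identifiability occur together.

- The posterior can jump between distant optimal densities when a few observations are removed. An expansion about one density is then unavailable, and the optimism can be large. For example, with independent $N(0,1)$ data and the two equally weighted candidates $N(\pm1,1)$, it is $E\{\bar y\tanh(n\bar y)\}\asymp n^{-1/2}$.
- Cutting out a block creates two new ends of the series. Their effect on the posterior need not vanish as $n$ grows, as Section 2.4 shows.

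### 2.2 The criterion and its bias

Choose integers $T,k\ge1$ with $5kT\le n$. Let $d$ be the cyclic distance on $\{1,\dots,n\}$, and define the taper

$$\varphi_c(j)=\min\{1,\,(2-d(c,j)/T)_+\},\qquad \sum_j\varphi_c(j)=3T .$$

For a starting index $i$, take the centres $c_\beta=i+5\beta T \pmod n$, $\beta=1,\dots,k$. For $A\subset\{1,\dots,k\}$ put

$$G_\beta=\sum_j\varphi_{c_\beta}(j)\,\ell_j,\qquad G_A=\sum_{\beta\in A}G_\beta ,$$

and for nonempty $A$ let $c=c_{\min A}$. The dependence of these objects on $i$ is suppressed. Our estimator of $\eta$ and the corresponding bias correction are

$$\tilde\eta=\frac1n\sum_{i=1}^n\sum_{A\ne\emptyset}(-1)^{|A|+1}\langle\ell_c\rangle_{S-G_A},\qquad \hat b=\hat\eta-\tilde\eta. \tag{2.1}$$

Each posterior in (2.1) gives the observations weights in $[0,1]$. Tapered deletion goes back to the block jackknife of Künsch (1989).

**Theorem 2.1.** *Fix $\gamma\in(0,1/20]$, $L\ge2$ and integers $k,q\ge16L/\gamma$, and let $T=\lceil n^\gamma\rceil$. Assume the following for some $B,B_0\ge1$ and $a\in[2,\infty]$.*

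*H1: $\|\ell(y,\cdot)\|\le m(y)$ for a measurable function $m$ with $Em(y_1)^q\le B$.*

*H2: $y_i=\Psi(\varepsilon_i,\varepsilon_{i-1},\dots)$ for a measurable $\Psi$ and i.i.d. $\varepsilon_i$. If $y_0^{[h]}$ is obtained by replacing $\varepsilon_{-h},\varepsilon_{-h-1},\dots$ with independent copies, then*
$$E\|\ell(y_0,\cdot)-\ell(y_0^{[h]},\cdot)\|_\infty\le Bh^{-q}\quad\text{for all }h\ge1 .$$

*H3: $\pi\{\theta:|\theta-\theta_0|\le t\}\ge t^{B_0}/B_0$ for all $\theta_0\in\Theta_0$ and $0<t\le1$.*

*H4: $\mathrm{dist}(\theta,\Theta_0)\le B_0K(\theta)^{1/a}$ on $\Theta$. For $a=\infty$ the right side is read as $B_0$, which is no restriction on the model.*

*Put $\kappa=1/(2a-2)\in[0,1/2]$. There is a constant $C$, depending only on $p$, $\mathrm{diam}\,\Theta$, $B,B_0,\gamma,L,k,q$, such that the following hold for $n\ge C$.*

*(a)* $\ |E(\hat\eta-\eta)-E\hat b|\le C\,T^{2p+8}\,n^{-1-\kappa}$.

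*(b)* $\ E|\tilde\eta-\eta|\le C\,T^{2p+8}\,n^{-1/2}$.

*(c) If $\ell(y,\cdot)$ is constant on $\Theta_0$ for $F$-almost every $y$, and $\gamma\le\kappa/4$, then* $|E(\hat\eta-\eta)-E\hat b|\le Cn^{-L}$.

The tapered posterior averaging information criterion is

$$\mathrm{TPAIC}=-2\sum_iE_{\theta|y}\log g(y_i|\theta)+2n\hat b ,$$

with smaller values indicating better prediction.

The factor $T^{2p+8}$ is $O(n^\epsilon)$ when $\gamma$ is small. Part (a) therefore gives bias $O(n^{-1+\epsilon})$ with no condition on the shape of $K$, and $o(n^{-1})$ whenever $a<\infty$. Part (b) shows that the small bias is obtained with nearly root-$n$ accuracy. The first condition in (c) says that the optimal density is unique. It holds when $\Theta_0$ is a single point, and when the model contains the true density.

Condition H2 is a form of the dependence conditions of Wu (2005) and Hörmann and Kokoszka (2010). Given H1, it holds for functions of a finite moving window of i.i.d. variables. It also holds, with geometric decay, for causal Gaussian ARMA series if $\nabla_y\ell$ grows at most polynomially in $y$, uniformly in $\theta$.

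For analytic models the tuning can be chosen once and for all.

**Corollary 2.2.** *There is one deterministic sequence $(T_n,k_n)$ with the following property. Consider any analytic model satisfying H1–H3, with $E\exp\{m(y_1)^\alpha\}<\infty$ for some $\alpha>0$ and with the expectation in H2 decaying geometrically in $h$. Then*

$$E(\hat\eta-\eta)=E\hat b+o(n^{-1}),\qquad E|\tilde\eta-\eta|\le n^{-1/2+o(1)} .$$

*If the optimal density is unique, the remainder $o(n^{-1})$ is $O(n^{-L})$ for every $L$.*

In regular models the correction reduces to a trace.

**Corollary 2.3.** *Take $\gamma,L,k,q,T$ as in Theorem 2.1 and assume H1 and H2. Suppose that*

- *$\Theta_0=\{\theta_0\}$, with $\theta_0$ interior to $\Theta$;*
- *on a fixed ball about $\theta_0$, $\ell(y,\cdot)$ is twice continuously differentiable, with Hessian norm at most $m(y)$;*
- *$J=-E\nabla^2\ell(y_1,\theta_0)$ is non-singular;*
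- *near $\theta_0$ the prior has a density that is continuous and positive at $\theta_0$.*

*With $s_j=\nabla\ell(y_j,\theta_0)$, the series $\Omega=\sum_{j\in\mathbb Z}\mathrm{Cov}(s_0,s_j)$ converges absolutely, and*

$$E\big|n\hat b-\mathrm{tr}(J^{-1}\Omega)\big|\to0,\qquad nE(\hat\eta-\eta)\to\mathrm{tr}(J^{-1}\Omega).$$

For independent data $\Omega=I$. We thus recover the formula of Zhou (2011) for a fixed prior, under the conditions just stated.

### 2.3 Lemmas and proofs

Set

$$h=\lfloor T^{1/8}\rfloor,\qquad \Lambda=T^2,\qquad r=T^3n^{-1/2-\kappa},\qquad \Theta_r=\{K\le r\}.$$

Then $h^{-k}+h^{-q}\le Cn^{-2L}$ and $T^8\le Cn^{2/5}$. Throughout, $n$ is large in terms of the constants in Theorem 2.1. In particular, any fixed multiple of $\log n$ is below $\sqrt h$.

A quantity is *negligible* if it is smaller than every power of $n$, uniformly in the indices involved. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

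**Reduction to bounded terms of finite range.** Attach to each $i\in\mathbb Z$ its own independent sequence of copies of $\varepsilon_0$. Let $\zeta_i$ consist of $\varepsilon_i$ and that sequence, so the $\zeta_i$ are i.i.d. Form $y_i^{[h]}$ by using the attached sequence in place of $\varepsilon_{i-h},\varepsilon_{i-h-1},\dots$. Then $y_i^{[h]}\sim F$. Define

$$X_i=\ell(y_i^{[h]},\cdot)\,\mathbf 1\{m(y_i^{[h]})\le h\},\qquad \nu=EX_1,\qquad \bar X_i=X_i-\nu .$$

Thus $\|X_i\|\le h$, and $X_i$ is a fixed function of $\zeta_{i-h+1},\dots,\zeta_i$. By H1 and H2, $E\|X_i-\ell_i\|_\infty\le2Bh^{1-q}$. In particular $\|\nu-\mu\|_\infty\le1/n$ and $\|\nu\|_\infty\le C$.

Differentiation along the segment from $S$ to $S'$ gives

$$|\langle f\rangle_S-\langle f'\rangle_{S'}|\le\|f-f'\|_\infty+\|f'\|_\infty\|S-S'\|_\infty .$$

Replacing $(\ell_i,\mu)$ by $(X_i,\nu)$ therefore changes each of $\eta,\hat\eta,\tilde\eta$ by at most $Cnh^{2-q}\le Cn^{-L}$ in $L^1$. We make this replacement from now on, also in $S$ and $G_A$. The function $K$ and the set $\Theta_0$ are unchanged. All quantities are now bounded by a power of $n$, so events of negligible probability contribute negligibly to expectations.

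**Martingale decomposition.** Following Gordin (1969), let $\mathcal F_i=\sigma(\zeta_l:l\le i)$ and

$$u_i=\sum_{j=1}^{h-1}E(\bar X_{i+j}\mid\mathcal F_i),\qquad D_i=\bar X_i+u_i-u_{i-1}. \tag{2.2}$$

Both are centred functions of $\zeta_{i-h+1},\dots,\zeta_i$, with $\|u_i\|\le2h^2$ and $\|D_i\|\le4h^2$. Moreover $E(D_i\mid\mathcal F_{i-1})=0$. Put

$$\rho^2(\theta,\theta')=E(\delta D_0)^2,\qquad \sigma^2(P)=\frac12\iint\rho^2\,dP\,dP .$$

For a fixed probability measure $P$, we have $\sigma^2(P)=E\,\mathrm{Var}_P(D_0)$. We shall use

$$\sum_{|j|<h}E(\delta\bar X_0\,\delta D_j)=\sum_{|j|<h}E(\delta\bar X_0\,\delta\bar X_j)=\rho^2. \tag{2.3}$$

To verify this, extend both sums over $\mathbb Z$; the added terms vanish. The two sums agree because the $u_j$ telescope. By stationarity and the martingale property, the first equals

$$\sum_{l\ge0}E(\delta\bar X_l\,\delta D_0)=E\{(\delta\bar X_0+\delta u_0)\,\delta D_0\}=E\{(\delta D_0+\delta u_{-1})\,\delta D_0\}=\rho^2 .$$

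**Lemma 1.** *Fix $s$. Let $W_j(t)$, $t\in\Theta^s$, be at most $n$ centred random functions. Suppose that those with indices in one residue class modulo $R\le n$ are independent. Suppose also that $|W_j(t)|\le M(t)$ for a deterministic $M$, and that $W_j$ and $M$ are $n$-Lipschitz. For constants $|\alpha_j|\le1$, w.o.p.,*

$$\Big|\sum_j\alpha_jW_j(t)\Big|\le M(t)\,\Big(R\sum_j\alpha_j^2\Big)^{1/2}\log n+n^{-1}\quad\text{for all }t .$$

*Proof.* Fix $t$ and a residue class. By Hoeffding's inequality, the sum over the class exceeds $M(t)(\sum_{\rm class}\alpha_j^2)^{1/2}\log n$ in absolute value with probability at most $2e^{-(\log n)^2/2}$. Take a union bound over the classes and over an $n^{-5}$-net of $\Theta^s$, which has polynomial size. Add the classes by the Cauchy-Schwarz inequality, and extend from the net by the Lipschitz bounds. □

**Lemma 2.** *For bounded functions $f_1,\dots,f_l$ and $g_1,\dots,g_s$,*

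$$\sum_{A\subset\{1,\dots,l\}}(-1)^{|A|}\,\mathrm{cum}_{S-\sum_{\beta\in A}f_\beta}(g_1,\dots,g_s)=\int_{[0,1]^l}\mathrm{cum}_{S-\sum t_\beta f_\beta}(g_1,\dots,g_s,f_1,\dots,f_l)\,dt .$$

*For $l\ge2$ and any constants $z_j$,* $\ |\mathrm{cum}_S(f_1,\dots,f_l)|\le C_l\prod_j\|f_j-z_j\|_{L^l(P_S)}$.

*Proof.* Joint cumulants are the directional derivatives of $S\mapsto\log\int e^Sd\pi$. The identity follows from the fundamental theorem of calculus in each $t_\beta$. A cumulant of order at least two is unchanged by subtracting constants, and it is a fixed linear combination of products of moments. Hölder's inequality gives the bound. □

**Lemma 3.** *On $\Theta_r$ we have $|\nu-\max\mu|\le2r$ and $\mathrm{dist}(\theta,\Theta_0)\le B_0T^{3/2}n^{-\kappa}$. W.o.p., every maximizer of $S$ lies in $\Theta_r$, and $P_{S+f}(\Theta\setminus\Theta_r)\le e^{-T}$ for all $f$ with $\|f\|_\infty\le\Lambda$.*

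*Proof.* The first two bounds follow from $r\ge T^3/n$, H4 and $(1/2+\kappa)/a=\kappa$.

Apply Lemma 1 to $\delta\bar X_j$, with $M=2h|\theta-\theta'|$ and $R=h$. W.o.p.,

$$|\delta(S-n\nu)|\le h^2\sqrt n\,|\theta-\theta'|+1\quad\text{on }\Theta^2 .$$

Let $\theta\notin\Theta_r$, and let $\theta_0$ be a nearest point of $\Theta_0$. Since $K(\theta)^{1-1/a}\ge r^{1-1/a}\ge T^{3/2}n^{-1/2}$,

$$S(\theta)-S(\theta_0)\le-nK(\theta)+B_0h^2\sqrt n\,K(\theta)^{1/a}+3\le-\tfrac12nK(\theta)\le-\tfrac12T^3 .$$

Also $\mathrm{Lip}(S)\le n^2$, so H3 gives $\int e^Sd\pi\ge e^{S(\theta_0)-1}n^{-2B_0}/B_0$. The $\pi$-density of $P_{S+f}$ at $\theta$ is thus at most $eB_0n^{2B_0}e^{2\Lambda-T^3/2}\le e^{-T}$. □

Lemmas 2 and 3 will be used together. Under any of these $P_{S+f}$, a cumulant of order at least two of polynomially bounded functions is at most a constant times the product of their oscillations on $\Theta_r$, plus a negligible term.

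Deleting a block can change the posterior density by an exponentially large factor. The next lemma provides a single measure that dominates all such posteriors at polynomial cost. Partition $\Theta$ into $N\le C\Lambda^p=CT^{2p}$ Borel cells of diameter at most $1/\Lambda$, and discard those of prior mass zero. Define

$$Q_S=\sum_{\text{cells }\mathcal I}\omega_{\mathcal I}\,P_S(\cdot\mid\mathcal I),\qquad \omega_{\mathcal I}\propto P_S(\mathcal I)^{1/\Lambda},\qquad\sum\omega_{\mathcal I}=1 .$$

This measure is tempered between cells and untempered within them. Two-temperature measures of this kind are familiar from the theory of glasses (Monasson, 1995). We write $Q_Sf=\int f\,dQ_S$. Note that $P\le\lambda Q$ implies $\mathrm{Var}_P\le\lambda\mathrm{Var}_Q$, and hence $\sigma^2(P)\le\lambda\sigma^2(Q)$.

**Lemma 4.** *For any bounded $S$ and any $f$ with $\|f\|\le\Lambda$,*

$$e^{-3}Q_S\le Q_{S+f}\le e^3Q_S,\qquad P_{S+f}\le e^3NQ_S, \tag{2.4}$$

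$$\mathrm{Var}_{Q_S}(f)\le e^3\Lambda\,(Q_Sf-Q_{S-f}f). \tag{2.5}$$

*Proof.* The function $f$ oscillates by at most one on each cell, so each conditional law changes by a factor of at most $e$. Each number $(\int_{\mathcal I}e^Sd\pi)^{1/\Lambda}$ changes by a factor of at most $e$, so $\omega_{\mathcal I}$ changes by at most $e^2$. This proves the first comparison.

Let $x$ be the ratio of $P_S(\mathcal I)$ to the largest cell probability. Then $P_S(\mathcal I)\le x\le x^{1/\Lambda}\le N\omega_{\mathcal I}$. Hence $P_S\le NQ_S$, and applying this to $S+f$ proves the second comparison.

The derivative of $t\mapsto Q_{S+tf}f$ is the mean within-cell variance of $f$ plus $\Lambda^{-1}$ times the variance of its cell means. It is therefore at least $\Lambda^{-1}\mathrm{Var}_{Q_{S+tf}}(f)\ge e^{-3}\Lambda^{-1}\mathrm{Var}_{Q_S}(f)$ for $|t|\le1$. Integration over $[-1,0]$ gives (2.5). □

The following estimate takes the place of posterior concentration near a single density. Its exchange step is the one that identifies the generalization gap of a Gibbs measure with a symmetrized divergence (Aminian et al., 2021). Here it is applied to the innovations and to $Q_S$.

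**Lemma 5.** *For every $j$,* $\ E\,\mathrm{Var}_{Q_S}(D_j)+E\sigma^2(Q_S)\le CT^3n^{-1/2}$.

*Proof.* Let $(\zeta_l')$ be an independent copy of $(\zeta_l)$. Suppose that $W$ is a bounded random function determined by the pairs $(\zeta_l,\zeta'_l)$ with $|l-j|<h$. Remove from $S$ the terms with $|i-j|<2h$, obtaining $S^\circ$. Then $S^\circ$ is independent of $W$, and $\|S-S^\circ\|\le4h^2\le\Lambda$. Passing from $Q_S$ to $Q_{S^\circ}$ and back by (2.4) gives

$$E\,\mathrm{Var}_{Q_S}(W)\asymp E\iint v_W\,dQ_S\,dQ_S,\qquad v_W(\theta,\theta')=E(\delta W)^2, \tag{2.6}$$

with absolute constants. Taking $W=D_j$ shows that it suffices to bound $E\sigma^2(Q_S)$.

For $1\le j\le n-h+1$, let $S^{(j)}$ be $S$ with $\zeta_j$ replaced by $\zeta'_j$, and put $\Delta_j=S-S^{(j)}$. It is centred, has norm at most $2h^2$, and is an admissible $W$. Furthermore,

$$E(\Delta_j\mid\mathcal F_j)=\sum_{i=j}^{j+h-1}\{E(X_i\mid\mathcal F_j)-E(X_i\mid\mathcal F_{j-1})\}=D_j .$$

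Jensen's inequality gives $v_{\Delta_j}\ge\rho^2$. By (2.6) and (2.5),

$$E\sigma^2(Q_S)\le C\,E\,\mathrm{Var}_{Q_S}(\Delta_j)\le C\Lambda\,E(Q_S\Delta_j-Q_{S^{(j)}}\Delta_j)=2C\Lambda\,E\,Q_S\Delta_j .$$

The last equality follows by exchanging $\zeta_j$ and $\zeta_j'$. Average over $j$, and apply Lemma 1 with $R=2h$ and $M=2h^2$:

$$E\sigma^2(Q_S)\le\frac{C\Lambda}{n}\,E\Big\|\sum_j\Delta_j\Big\|_\infty\le C\Lambda h^{5/2}n^{-1/2}\log n\le CT^3n^{-1/2}.\qquad\square$$

Call a starting index $i$ *interior* if $i\le n-7kT$. Its blocks do not wrap around the end of the sample. For such $i$, (2.2) and summation by parts give $G_\beta=U_\beta+V_\beta$, where

$$U_\beta=\sum_j\{\varphi_{c_\beta}(j+1)-\varphi_{c_\beta}(j)\}u_j,\qquad V_\beta=3T\nu+Y_\beta,\qquad Y_\beta=\sum_j\varphi_{c_\beta}(j)D_j .$$

Define $U_A,V_A,Y_A$ by summation over $\beta\in A$. All these functions, and $G_A$ for every $i$, have norm at most $CTh^2$. Every perturbation of $S$ used below therefore has norm at most $\Lambda$.

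**Lemma 6.** *For interior $i$, w.o.p. $\|U_\beta\|_\infty\le1/h$ for all $\beta$. Also, for every $A$,*

$$E\sup_{\|f\|\le\Lambda}\mathrm{Var}_{S+f}(V_A)\le CT^{2p+5}n^{-1/2}.$$

*Proof.* The sum $U_\beta$ has $2T$ nonzero coefficients, each equal to $\pm1/T$. Lemma 1 bounds it by $2h^2(2h/T)^{1/2}\log n+n^{-1}$, which is at most $1/h$ because $T\ge h^8$.

By Lemma 3, the variance of $3|A|T\nu$ is w.o.p. at most $CT^2r^2\le Cn^{-1/2}$, uniformly in $f$. By (2.4), $\mathrm{Var}_{S+f}(Y_A)\le e^3N\,\mathrm{Var}_{Q_S}(Y_A)$. The coefficients in $Y_A$ are nonnegative and sum to at most $3kT$. Convexity of the variance and Lemma 5 give $E\,\mathrm{Var}_{Q_S}(Y_A)\le CT^5n^{-1/2}$. □

**Proof of Theorem 2.1.** Put $\mathcal R_i=\sum_A(-1)^{|A|}\langle\nu\rangle_{S-G_A}$, with the empty set included. Then

$$\tilde\eta-\eta=\sum_{A\ne\emptyset}(-1)^{|A|+1}\frac1n\sum_i\langle\bar X_c\rangle_{S-G_A}-\frac1n\sum_i\mathcal R_i. \tag{2.7}$$

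The function $S-G_A$ contains no $X_j$ with $|j-c|\le T$, so it is independent of $\bar X_c$. Consequently

$$E(\hat\eta-\eta)-E\hat b=E(\tilde\eta-\eta)=-\frac1n\sum_iE\mathcal R_i. \tag{2.8}$$

The signs in $\mathcal R_i$ sum to zero, so Lemma 3 gives $E|\mathcal R_i|\le Cr$ for every $i$.

For interior $i$ and any bounded $f$, Taylor's formula reads

$$\langle f\rangle_{S-G_A}=\langle f\rangle_{S-U_A}-\mathrm{Cov}_{S-U_A}(f,V_A)+\int_0^1(1-t)\,\mathrm{cum}_{S-U_A-tV_A}(f,V_A,V_A)\,dt. \tag{2.9}$$

*Part (a).* Take $f=\nu$ in (2.9), multiply by $(-1)^{|A|}$, and sum over $A$.

The first terms form a $k$-fold difference in the directions $U_\beta$. By Lemmas 2 and 6, this is w.o.p. $O(h^{-k})$.

In the second terms write $V_A=\sum_{\beta\in A}V_\beta$. For fixed $\beta$, the sum over $A\ni\beta$ is a $(k-1)$-fold difference in the other $U$'s. It is w.o.p. $O(\Lambda h^{1-k})$. Both of these contributions are $O(n^{-L})$.

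The third cumulant equals $\langle(\nu-\langle\nu\rangle)(V_A-\langle V_A\rangle)^2\rangle$. By Lemma 3, its absolute value is w.o.p. at most $5r\,\mathrm{Var}(V_A)$ plus a negligible term. Lemma 6 therefore gives

$$E|\mathcal R_i|\le CrT^{2p+5}n^{-1/2}+Cn^{-L}\le CT^{2p+8}n^{-1-\kappa}$$

for interior $i$. The other indices contribute at most $CrT/n$ to (2.8). This proves (a).

*Part (b).* The last term in (2.7) has $L^1$ norm at most $Cr\le CT^3n^{-1/2}$. Fix $A\ne\emptyset$ in the first term. The non-interior indices contribute at most $ChT/n$.

For interior $i$, use (2.9) with $f=\bar X_c$. By Lemma 6, the integral has $L^1$ norm at most $ChT^{2p+5}n^{-1/2}$. By Lemma 3, the covariance with $3|A|T\nu$ has $L^1$ norm at most $ChTr$. It remains to bound the average over interior $i$ of

$$\langle\bar X_c\rangle_{S-U}-\mathrm{Cov}_{S-U}(\bar X_c,Y_A),\qquad U=U_A\,\mathbf 1\{\|U_A\|_\infty\le k/h\}, \tag{2.10}$$

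since $U=U_A$ w.o.p.

For $t\in\Theta^k$, let

$$w(\theta,t)=e^{-U(\theta)}\sum_{l=0}^{k-1}\prod_{j=1}^l\{1-e^{-U(t_j)}\},$$

so that $|w|\le C$. Expand $1/\langle e^{-U}\rangle_S$ as a geometric series in $\langle1-e^{-U}\rangle_S=O(1/h)$. This gives

$$\frac{dP_{S-U}}{dP_S}(\theta)=\int w(\theta,t)\,P_S^{\otimes k}(dt)+O(h^{-k}).$$

Hence (2.10) equals $\int\Gamma_i\,dP_S^{\otimes(2k+2)}+O(\Lambda h^{1-k})$, where

$$\Gamma_i(\theta,\theta',t,t')=\bar X_c(\theta)\,w(\theta,t)-\tfrac12\,\delta\bar X_c\,\delta Y_A\;w(\theta,t)\,w(\theta',t').$$

We now compute $E\Gamma_i$ at fixed arguments. The taper is flat within distance $T$ of $c$, so $U$ depends only on the $\zeta_l$ with $|l-c|\ge T-h$. The first term of $\Gamma_i$ therefore has mean zero.

In the second term, expand $Y_A$ into the $D_j$. If $|j-c|\ge h$, then $\bar X_c$ is independent of $(D_j,U)$, and the contribution is zero. If $|j-c|<h$, then $D_j$ has coefficient one and $(\bar X_c,D_j)$ is independent of $U$. By (2.3),

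$$E\Gamma_i=-\tfrac12\,\rho^2(\theta,\theta')\,E\{w(\theta,t)w(\theta',t')\},\qquad\text{so}\qquad|E\Gamma_i|\le C\rho^2 .$$

The function $\Gamma_i$ is bounded by $Ch\Lambda$, has Lipschitz constant at most $Ch\Lambda^2$, and depends only on $\zeta_i,\dots,\zeta_{i+7kT}$. Lemma 1 with $R=8kT$ shows that, w.o.p. and uniformly in the arguments,

$$\Big|\frac1n\sum_{i\ \rm interior}(\Gamma_i-E\Gamma_i)\Big|\le CT^3n^{-1/2}.$$

Because the bound is uniform, we may integrate it against the random measure $P_S^{\otimes(2k+2)}$. The average of (2.10) is then w.o.p. at most $CT^3n^{-1/2}+C\sigma^2(P_S)$ in absolute value. Finally, (2.4) and Lemma 5 give $E\sigma^2(P_S)\le CT^{2p+3}n^{-1/2}$. This proves (b).

*Part (c).* Since $y_j^{[h]}\sim F$, each $X_j$ is almost surely constant on $\Theta_0$. By Lemma 3, for every $i$ the oscillation of $G_\beta$ on $\Theta_r$ is at most

$$6B_0hT^{5/2}n^{-\kappa}\le T^3n^{-\kappa}\le C/T .$$

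By Lemma 2,

$$\mathcal R_i=\int_{[0,1]^k}\mathrm{cum}_{S-\sum t_\beta G_\beta}(\nu,G_1,\dots,G_k)\,dt .$$

Lemmas 2 and 3 give $E|\mathcal R_i|\le CT^{-k}\le Cn^{-L}$, and (2.8) proves (c). □

**Proof of Corollary 2.2.** We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). It states that if $f,g$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^a$ for some $c,a>0$. With $f=K$ and $g=\mathrm{dist}(\cdot,\Theta_0)$, it gives H4 with a finite $a$, which may be increased to at least 2.

For $j\ge2$, let $\mathcal C_j$ be the class of models and processes that satisfy H1–H4 for every $q$, with $B\le\exp(jq^j)$ and with $p$, $\mathrm{diam}\,\Theta$, $B_0$ and $a$ at most $j$. These classes increase with $j$. The tail and decay assumptions allow $B\le(Cq)^{Cq}$, so each case in the corollary belongs to some $\mathcal C_j$.

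Apply Theorem 2.1 with $\gamma=1/(20j^3)$, $L=j$ and $k=q=320j^4$. On $\mathcal C_j$ we have $\kappa\ge1/(2j)$, $\gamma\le\kappa/4$ and $\gamma(2p+8)\le1/(4j)$. The constants in the theorem are uniform over $\mathcal C_j$.

Hence there are increasing integers $n_j$ such that, on $\mathcal C_j$ and for $n\ge n_j$, the bounds in (a), (b) and (c) are at most $1/(jn)$, $n^{-1/2+1/j}$ and $n^{1-j}$ respectively. Use the $j$th tuning for $n_j\le n<n_{j+1}$. □

**Proof of Corollary 2.3.** The assumptions imply H3, and H4 with $a=2$. Thus $r=T^3/n$, and $\Theta_r$ lies within $d_n=B_0T^{3/2}n^{-1/2}$ of $\theta_0$. Constants may now depend on the model.

*Step 1: the long-run covariance.* For $f=\ell_0-X_0$ and small $t>0$, Taylor's formula gives

$$|\nabla f(\theta_0)|\le2\|f\|_\infty/t+t\{m(y_0)+m(y_0^{[h]})\}.$$

Taking $t=h^{(1-q)/2}$ yields $E|\nabla f(\theta_0)|\le Ch^{(1-q)/2}$. The fourth moment of $\nabla f(\theta_0)$ is bounded, so interpolation gives

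$$\|s_0-\nabla X_0(\theta_0)\|_{L^2}\le Ch^{(1-q)/6}\le Ch^{-2}.$$

This construction is valid for every large integer $h$. The choice $h=|j|$ gives $\mathrm{Cov}(s_0,s_j)=O(j^{-2})$, so $\Omega$ converges absolutely. It also follows that

$$\Omega_h:=\sum_{|j|<h}\mathrm{Cov}\{\nabla X_0(\theta_0),\nabla X_j(\theta_0)\}=\Omega+O(1/h).$$

*Step 2: the correction as a posterior variance.* For fixed $A\ne\emptyset$, the map $i\mapsto c$ is a bijection. Also $\sum_{A\ne\emptyset}(-1)^{|A|+1}=1$. Therefore

$$\hat b=\sum_{A\ne\emptyset}(-1)^{|A|+1}\frac1n\sum_i\big(\langle X_c\rangle_S-\langle X_c\rangle_{S-G_A}\big).$$

On $\Theta_r$, the oscillations of $X_c$ and $G_A$ are $O(T^2n^{-1/2})$ and $O(T^3n^{-1/2})$. By Taylor's formula and Lemmas 2 and 3, each bracket is w.o.p.

$$\tfrac12\iint\delta X_c\,\delta G_A\,dP_S\,dP_S+O(T^8n^{-3/2}).$$

The non-interior indices contribute $O(T^6n^{-2})$ to $\hat b$. For interior $i$, (2.3) gives $E(\delta X_c\,\delta G_A)=\rho^2+3|A|T(\delta\nu)^2$, and $|\delta\nu|\le4r$ on $\Theta_r^2$. Apply Lemma 1 to the centred products, with $M=Ch^2T|\theta-\theta'|^2$ and $R=8kT$. We obtain, w.o.p.,

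$$\hat b=\sigma^2(P_S)+O(T^8n^{-3/2})=\sigma^2(P_S)+o(n^{-1}).$$

On $\Theta_r^2$ we have $\delta X_j=(\theta-\theta')^\top\nabla X_j(\theta_0)+O(hd_n^2)$. By (2.3), $\rho^2=(\theta-\theta')^\top\Omega_h(\theta-\theta')+O(h^3d_n^3)$ there. Hence, w.o.p.,

$$\hat b=\mathrm{tr}\{\Omega_h\,\mathrm{Cov}_S(\theta)\}+o(n^{-1}).$$

*Step 3: the posterior covariance.* Fix a small $\epsilon>0$. Choose a ball about $\theta_0$ on which the prior density varies by a factor of at most $1+\epsilon$, and for which

$$E\sup_\theta\|\nabla^2\ell(y_1,\theta)-\nabla^2\ell(y_1,\theta_0)\|_{\rm op}\le\epsilon .$$

Such a ball exists by dominated convergence. Apply Lemma 1 to the corresponding suprema for $X_j$ and to the entries of $\nabla^2X_j(\theta_0)$. W.o.p., $\|n^{-1}\nabla^2S+J\|_{\rm op}\le2\epsilon$ throughout the ball.

By Lemma 3, a maximizer $\hat\theta$ of $S$ is within $d_n$ of $\theta_0$, so $\nabla S(\hat\theta)=0$. The posterior mass outside the ball is negligible. Inside it, $S(\theta)-S(\hat\theta)$ lies between the two quadratics

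$$-\tfrac n2(\theta-\hat\theta)^\top(J\pm2\epsilon\,\mathrm{Id})(\theta-\hat\theta).$$

Comparison with the Gaussian integrals gives $\|n\,\mathrm{Cov}_S(\theta)-J^{-1}\|_{\rm op}\le C\epsilon+o(1)$ w.o.p.

Thus $\limsup E|n\hat b-\mathrm{tr}(J^{-1}\Omega)|\le C\epsilon$. Letting $\epsilon\to0$ proves the first limit. The second follows from Theorem 2.1(c), which applies because $\gamma\le1/8=\kappa/4$. □

### 2.4 A simple normal example

Let $e_i,z_i^+,z_i^-$ be independent standard normal variables, and let

$$y_i=(e_i-e_{i-1},\,z_i^+,\,z_i^-).$$

The first coordinate is an over-differenced series. We fit the normal model with mean $\theta$ and identity covariance, with the uniform prior on the two segments

$$\Theta=\{(1,t,0):|t|\le1\}\cup\{(-1,0,t):|t|\le1\}.$$

Here $K=t^2/2$, and H1–H4 hold for every $q$ with $a=2$. By Theorem 2.1, a suitably tuned $\tilde\eta$ has bias $O(n^{-3/2+\epsilon})$.

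At either optimum, the parameter $t$ has $J=I=\Omega=1$. The trace correction is therefore $1/n$, with or without a long-run variance. For block cross-validation, take $1\le\tau=o(n)$, put $S_{-i}=\sum_{|j-i|>\tau}\ell_j$, and define

$$CV=\frac1n\sum_i\langle\ell_i\rangle_{S_{-i}},\qquad CV^*=CV+\hat\eta-\frac1{n^2}\sum_{i,j}\langle\ell_j\rangle_{S_{-i}} .$$

The second version includes the additive correction of Burman (1989).

**Proposition 2.4.** *In this example, each of*

$$nE(\hat\eta-n^{-1}-\eta),\qquad nE(CV-\eta),\qquad nE(CV^*-\eta),\qquad E\,\frac1n\sum_i\mathrm{Var}_S(\ell_i)$$

*converges to a finite, strictly positive limit. Thus the trace correction and both forms of block cross-validation have bias of exact order $n^{-1}$, and the bias of the posterior variance correction does not tend to zero.*

*Proof.* Let $s=\pm1$ be the first coordinate of $\theta$. For a training set of size $n'\sim n$, let $V$ be the sum of its first coordinates. Put $\xi_\pm=(n')^{-1/2}\sum z_j^\pm$ and $W=\xi_+^2-\xi_-^2$.

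W.o.p. $|\xi_\pm|\le n^{1/4}$. On this event, extending the range of $t$ to $\mathbb R$ changes the posterior moments below negligibly. The complementary event contributes negligibly by the Cauchy-Schwarz inequality. After the extension, the posterior satisfies

$$\sqrt{n'}\,t\mid s\sim N(\xi_s,1),\qquad\langle s\rangle=\tanh(V+W/4),\qquad\langle\xi_s^2\rangle=\tfrac12(\xi_+^2+\xi_-^2)+\tfrac12W\langle s\rangle .$$

For the full sample, $V=e_n-e_0\sim N(0,2)$. Deleting a block that touches neither end adds an independent $N(0,2)$ variable, so $V\sim N(0,4)$. The other blocks form a fraction $o(1)$ and do not affect the limits, since the scaled expectations below stay bounded for them too.

For $V\sim N(0,v)$, define

$$f_1(v)=E\{W\tanh(V+W/4)\},\qquad f_2(v)=E\,\mathrm{sech}^2(V+W/4).$$

With $\psi(x)=x/\{2\sinh(\pi x/2)\}>0$, we have $\mathrm{sech}^2u=\int\psi(x)\cos(xu)\,dx$ and $\tanh u=\int\psi(x)x^{-1}\sin(xu)\,dx$. Also $Ee^{ixW/4}=(1+x^2/4)^{-1/2}$. It follows that

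$$f_1(v)=\int\frac{\psi(x)e^{-vx^2/2}}{(1+x^2/4)^{3/2}}\,dx,\qquad f_2(v)=\int\frac{\psi(x)e^{-vx^2/2}}{(1+x^2/4)^{1/2}}\,dx .$$

Both functions are positive and strictly decreasing.

Take $v=2$ for the full posterior and $v=4$ for a deleted one. The posterior formulas and Gaussian integration by parts in $e_n-e_0$ give

$$nE\langle K\rangle\to1+\tfrac14f_1(v),\qquad E\Big\langle\sum_{j=1}^n(\ell_j-\mu)\Big\rangle=E\Big\langle\theta^\top\sum_{j=1}^ny_j\Big\rangle\to1+\tfrac12f_1(v)+2f_2(v).$$

Since $y_i$ is independent of $S_{-i}$, the first three limits in the proposition are

$$\tfrac12f_1(2)+2f_2(2),\qquad\tfrac14\{f_1(2)-f_1(4)\},\qquad\tfrac12\{f_1(2)-f_1(4)\}+2\{f_2(2)-f_2(4)\}.$$

Finally, $n^{-1}\sum_i\mathrm{Var}_S(\ell_i)=\mathrm{tr}\{\mathrm{Cov}_S(\theta)\,n^{-1}\sum_iy_iy_i^\top\}$. The first matrix is bounded, the second tends to $\mathrm{diag}(2,1,1)$ in $L^1$, and $E\langle t^2\rangle\to0$. The fourth limit is therefore $2f_2(2)$. □

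## 3 Conclusion and Discussion

### 3.1 Conclusion

For analytic models, under the stated conditions on moments, dependence and the prior, the optimism of the posterior averaged log-likelihood can be corrected up to $o(n^{-1})$ without independence, a unique optimum or a non-singular Hessian. Tapering makes the effect of the new ends small, and inclusion-exclusion raises that small effect to a high power. The remaining effect of deletion is controlled by Lemma 5, which does not depend on the shape of the optimal set.

### 3.2 Discussion

**Scope**

We require many more moments than the independent-data theory of WAIC. The dimension is fixed, and H3 does not in general cover priors whose logarithm grows like $n$, which Zhou (2011) allows. The target is that of Zhou (2011), prediction of an independent draw from $F$. Forecasting the next value of the same series is a different problem.

**Rates**

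Without a growth condition on $K$ we prove bias $O(n^{-1+\epsilon})$, and we do not prove $o(n^{-1})$. We do not claim that the exponents in Theorem 2.1 are optimal.

**Computation**

Formula (2.1) needs no derivatives, but it uses up to $n(2^k-1)$ weighted posteriors. The values of $k$ and $q$ in our proof are very large, and the sequence in Corollary 2.2 comes from a diagonal argument. The results establish what is attainable asymptotically. They do not provide a tuning rule for moderate samples.

## Bibliography

[1] Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. *Advances in Neural Information Processing Systems* **34**.

[2] Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* **94**, 443-458.

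[3] Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* **67**, 5-42.

[4] Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* **76**, 503-514.

[5] Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika* **81**, 351-358.

[6] Cooper, A., Simpson, D., Kennedy, L., Forbes, C. and Vehtari, A. (2023). Cross-validatory model selection for Bayesian autoregressions with exogenous regressors. arXiv:2301.08276.

[7] Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10**, 1174-1176.

[8] Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Annals of Statistics* **38**, 1845-1884.

[9] Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.

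[10] Kadhem, S. K. (2025). Covariance-corrected WAIC for Bayesian sequential data models. arXiv:2509.17980. See also arXiv:2608.14895.

[11] Kariya, N. (2027). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

[12] Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics* **17**, 1217-1241.

[13] Li, Y., Yu, J. and Zeng, T. (2020). Deviance information criterion for latent variable models and misspecified models. *Journal of Econometrics* **216**, 450-493.

[14] Monasson, R. (1995). Structural glass transition and the entropy of the metastable states. *Physical Review Letters* **75**, 2847-2850.

[15] Nagayasu, S. and Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

[16] Nakul, M., Muthukumar, V. and Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.

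[17] Racine, J. (2000). Consistent cross-validatory model-selection for dependent data: hv-block cross-validation. *Journal of Econometrics* **99**, 39-61.

[18] Takeuchi, K. (1976). Distributions of information statistics and criteria for adequacy of models (in Japanese). *Mathematical Science* **153**, 12-18.

[19] Watanabe, S. (2010a). Equations of states in singular statistical estimation. *Neural Networks* **23**, 20-34.

[20] Watanabe, S. (2010b). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research* **11**, 3571-3594.

[21] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* **102**, 14150-14154.

[22] Yanagihara, H. and Fujisawa, H. (2012). Iterative bias correction of the cross-validation criterion. *Scandinavian Journal of Statistics* **39**, 116-130.

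[23] Zhou, S. (2011). *Bayesian Model Selection in terms of Kullback-Leibler discrepancy*. Ph.D. thesis, Columbia University. See also Posterior averaging information criterion, arXiv:2009.09248.
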